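# Joint Asymptotics for Parametric Conditional Monte Carlo Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density estimator of Liao and Stachurski fits a Markov model to $n$ observations and then simulates it for $m$ periods. Their limit theorem controls the simulation error only for fixed $n$. We prove a functional central limit theorem in which $m$ and $n$ grow together. Besides asymptotic normality of the parameter estimate, we assume ergodicity, a moment condition, and differentiability of the conditional density and transition kernel, all at the true parameter only. If the stationary density is also differentiable and further moment conditions hold, the theorem is valid for every $m\to\infty$. Without these additions, we find the exact range of $m$ on which it holds for all models of given smoothness and recurrence. For geometric recurrence and differentiability in $r$-th mean, $r\ge2$, the range is $m=O(n^{r/2}(\log n)^{1-r/2})$. Beyond it the estimator can be inconsistent.

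## 1. Introduction

Time series models often specify the distribution of a variable $Y_t$ given a state $X_t$, while interest centers on the marginal density of $Y_t$. Liao and Stachurski (2011), henceforth LS, estimate this density by fitting the model and then simulating it. We study how long the simulation should be, and how its error combines with the sampling error.

The model is

$$Y_t=G(X_t,\xi_t,\theta),\qquad X_{t+1}=H(X_t,\eta_{t+1},\theta) \tag{1}$$

with IID shocks. Let $p(\cdot\,|\,x,\theta)$ be the density of $G(x,\xi_t,\theta)$. When the state has stationary distribution $\phi(dx,\theta)$, the density of $Y_t$ is

$$f(y,\theta)=\int p(y\,|\,x,\theta)\,\phi(dx,\theta) \tag{2}$$

The target is $f:=f(\cdot,\theta_0)$, where $\theta_0$ is the true parameter. The parametric conditional Monte Carlo (PCMC) estimator has three steps:

1. Compute an estimate $\hat\theta_n$ from $n$ observations.
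2. Starting at a fixed point $x$, simulate states $X^s_1,\dots,X^s_m$ under $\hat\theta_n$, with shocks independent of the data.
3. Report

$$\hat f_m(y,\hat\theta_n)=\frac1m\sum_{t=1}^m p(y\,|\,X_t^s,\hat\theta_n) \tag{3}$$

The main theorem of LS assumes $V$-uniform ergodicity, dominated differentiability of $p$ and the stationary density, and asymptotic normality of $\hat\theta_n$. It states that

$$\sqrt n\{\hat f_m(\cdot,\hat\theta_n)-f\}=m^{-1/2}U_{m,n}+W_n \tag{4}$$

where $W_n\xrightarrow{d}N(0,C)$ in $L_2$ and $U_{m,n}$ is bounded in probability *for each fixed $n$*. This does not identify any rule $m=m_n$ under which the estimator converges. In fact no rule works for all models satisfying their assumptions (section 3.1).

We replace (4) by an exact limit. Say that the *joint central limit theorem* (CLT) holds for a sequence $m=m_n\to\infty$ if, along every subsequence on which $n/(n+m)\to\lambda\in[0,1]$,

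$$\sqrt{\frac{nm}{n+m}}\,\{\hat f_m(\cdot,\hat\theta_n)-f\}\xrightarrow{d}N\big(0,(1-\lambda)C+\lambda\Omega\big)\quad\text{in }L_2 \tag{5}$$

Here $\Omega$ is the asymptotic covariance of the simulation error at $\theta_0$.

Theorem 2.1 gives (5) for every $m_n\to\infty$. Its main new hypothesis is that the transition kernel is differentiable in quadratic mean at $\theta_0$. It keeps differentiability of the stationary density, and uses moment conditions in place of the domination condition of LS. Ergodicity is needed only at $\theta_0$, and it need not be geometric.

Theorem 2.2 drops all conditions on stationary distributions away from $\theta_0$, so the fitted model may be explosive. There is then a largest safe order of simulation length, which we determine exactly. Section 5 adds two complements: a median of independent runs that has no such limit, and a result for almost every $\theta_0$ that trades smoothness of the kernel for total variation convergence of the normalized parameter estimate.

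With a known parameter, (3) is the look-ahead estimator of Henderson and Glynn (2001) and Braun, Li and Stachurski (2012). Zhao (2010) averages over observed states. A variance of the form $C/n+\Omega/m$ is familiar from independent replications (Cheng and Holland, 1997). It also arises for simulated moments, where ergodicity is assumed across the parameter space (Duffie and Singleton, 1993). The case $m=O(n)$ of our theorems follows from a classical contiguity argument (Roussas, 1972; see also Lebowitz and Rost, 1994). Our contribution is the case $m/n\to\infty$, in which contiguity generally fails and for which the PCMC estimator is intended.

The idea of combining regeneration with likelihood ratios comes from Glynn and L'Ecuyer (1995). They, and Rhee and Glynn (2023), differentiate stationary expectations under conditions that control the neighboring chains. Three recent papers are also close:

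- Fan and Glynn (2026) prove CLTs for exactly computed stationary means with an empirical shock distribution. Their drift conditions cover both the true and the fitted chain.
- Bouzebda and Trevezas (2026) characterize valid simulation lengths for the bootstrap from an empirical transition matrix, with countable states and bounded rewards.
- Azaïs, Henry and Péchoux (2026) point out that ergodicity can be lost arbitrarily near the true parameter. They avoid this by applying the fitted kernel only a fixed number of times.

We treat long simulations of a fitted parametric chain on a general state space, with no drift or mixing condition on that chain.

Section 2 states the main results and section 3 discusses them. Section 4 gives applications and section 5 treats robustness. Proofs are in section 6.

## 2. Joint Asymptotic Normality

The state space $\mathbb X$ is Polish, $\mathbb Y\subset\mathbb R^d$ is Borel and $\Theta\subset\mathbb R^M$ is open. All primitives are jointly measurable, and each $p(\cdot\,|\,x,\theta)$ lies in $L_2(\mathbb Y)$. We write $\|\cdot\|$ for the $L_2(\mathbb Y)$ norm and $|\cdot|$ for the euclidean norm. Let $Q_h$ be the transition kernel of the state at parameter $\theta_0+h$, and put

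$$g_h(x):=p(\cdot\,|\,x,\theta_0+h),\qquad Q:=Q_0,\qquad g:=g_0$$

We call $Q$ *ergodic* if it has a stationary distribution $\phi$ and $Q^t(x,\cdot)\to\phi$ in total variation for every $x$. In that case there are an integer $k\ge1$, a number $\epsilon>0$, a set $K$ with $\phi(K)>0$ and a probability measure $\nu$ such that

$$Q^k(x,\cdot)\ge2\epsilon\,1_K(x)\,\nu \tag{6}$$

(Meyn and Tweedie, 2009, chapter 5). Let $\rho(x,\cdot)\le1/2$ be the density of $\epsilon1_K(x)\nu$ with respect to $Q^k(x,\cdot)$. Given the path, toss independent coins $I_1,I_2,\dots$ with success probabilities $\rho(X_{(j-1)k},X_{jk})$. Let $T$ be the index of the first success and let $\tau:=kT$. The path up to time $\tau$ is a *cycle*. For a function $u$ on $\mathbb X$, write

$$S(u):=\sum_{t=1}^\tau u(X_t)$$

A subscript on $\mathbb P$ or $\mathbb E$ gives the initial distribution.

**Assumption 2.1.** The kernel $Q$ is ergodic, $\int\|g\|d\phi<\infty$, and $\mathbb E_\nu\|S(g-f)\|^2<\infty$ for some choice in (6).

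For that choice, we say that *recurrence has order* $a\in[1,\infty)$ if $\mathbb E_\nu\tau^a<\infty$. It has order $a=\infty$ if $\tau$ has an exponential moment. Order 1 always holds.

Assumption 2.1 is close to minimal. For a square integrable scalar function of the state, a finite second moment of the centered cycle sum is necessary for the CLT even when the parameter is known (Bednorz, Łatuszyński and Latała, 2008).

Let $Q_h(x,dx')=L_h(x,x')Q(x,dx')+Q_h^\perp(x,dx')$ be the Lebesgue decomposition of $Q_h$.

**Assumption 2.2.** For some $r\in[2,\infty)$, the following hold as $h\to0$.

1. For every $x$, $Q_h(x,\cdot)\to Q(x,\cdot)$ in total variation and $\|g_h(x)-g(x)\|\to0$.
2. There is a $\phi$-integrable $\dot g\colon\mathbb X\to L_2(\mathbb Y)^M$ with $\int\|g_h-g-\dot gh\|d\phi=o(|h|)$.
3. There is a score $s\colon\mathbb X^2\to\mathbb R^M$ with $\mathbb E_\phi|s(X_0,X_1)|^r<\infty$ and

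$$\iint\Big|L_h^{1/r}-1-\frac{h^\top s}r\Big|^rQ(x,dx')\phi(dx)+\int Q_h^\perp(x,\mathbb X)\phi(dx)=o(|h|^r) \tag{7}$$

We call (7) differentiability in $r$-th mean. For $r=2$ it is differentiability in quadratic mean, the usual regularity condition of likelihood theory.

**Assumption 2.3.** $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,\Sigma)$.

Under assumptions 2.1 and 2.2, the true stationary chain satisfies

$$\frac1{\sqrt m}\sum_{t=1}^m\big(g(X_t)-f,\ s(X_{t-1},X_t)\big)\xrightarrow{d}(Z,\Xi) \tag{8}$$

where $(Z,\Xi)$ is a centered Gaussian in $L_2(\mathbb Y)\times\mathbb R^M$ (lemma 6.5). Let $\Omega$ be the covariance operator of $Z$. Define a linear map $D\colon\mathbb R^M\to L_2(\mathbb Y)$ and an operator $C$ by

$$D:=\int\dot g\,d\phi+\mathbb E[Z\,\Xi^\top],\qquad C:=D\Sigma D^* \tag{9}$$

The next assumption is used only in theorem 2.1.

**Assumption 2.4.** The following hold for $h$ in a neighborhood of zero.

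1. $\mathbb E_\nu[S(1+\|g\|)^2]<\infty$.
2. $Q_h$ has a stationary distribution $\phi_h$ with density $\phi_h(x)$ relative to a fixed $\sigma$-finite measure. For each $x$, the map $h\mapsto\phi_h(x)$ is continuous, and is differentiable at zero.
3. Either $\|g_h(x)\|$ is bounded in $(h,x)$, or $h\mapsto\int\|g_h\|d\phi_h$ is finite and differentiable at zero.

If $Q$ is $V$-uniformly ergodic and $\|g\|^2\le V$, then assumptions 2.1 and 2.4(1) hold with $a=\infty$ (lemma 6.1). Some moment bound on $g$ is also implicit in LS, whose proof uses a CLT for the simulation error.

**Theorem 2.1.** *If assumptions 2.1–2.4 hold (with $r=2$ sufficient), then the joint CLT (5) holds for every starting point and every sequence $m_n\to\infty$. Moreover, $\theta\mapsto f(\cdot,\theta)$ is differentiable in $L_2(\mathbb Y)$ at $\theta_0$, with derivative $D$.*

By the last statement, $C$ is the operator found by LS when their theorem also applies. The theorem gives the rate $O_P(n^{-1/2}+m^{-1/2})$. If $\Omega\ne0$, it also shows that $\sqrt n\{\hat f_m(\cdot,\hat\theta_n)-f\}\xrightarrow{d}N(0,C)$ if and only if $m/n\to\infty$.

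To describe what happens without assumption 2.4, define

$$m_n^*:=\begin{cases}n^{ar/(2a+r-2)}&\text{if }a<\infty\\ n^{r/2}(\log n)^{1-r/2}&\text{if }a=\infty\end{cases} \tag{10}$$

**Theorem 2.2.** *Fix $r\in[2,\infty)$, $a\in[1,\infty]$ and a sequence $m_n\to\infty$.*

1. *If $m_n=O(m_n^*)$, then the joint CLT holds, from every starting point, whenever assumptions 2.1–2.3 hold with this $r$ and recurrence has order $a$.*
2. *If $m_n\ne O(m_n^*)$, then there is a model satisfying those conditions for which $\|\hat f_{m_n}(\cdot,\hat\theta_n)-f\|$ does not converge to zero in probability. It has countably many states, is ergodic for every $\theta$, and has transition probabilities that are infinitely differentiable in $\theta$.*

When $r>2$ and $a>1$, we have $m_n^*/n\to\infty$. In that case the simulation error can be made negligible even if the fitted model has no stationary distribution.

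## 3. Short vs Long Simulations

### 3.1. The need for an extra assumption

Assumption 2.2 restricts how the kernel depends on $\theta$, which the assumptions of LS do not. The following example shows that something has to be added to them.

Fix any sequence $m_n$. Let $\mathbb X=[-1,1]$, $\Theta=\mathbb R$, $\theta_0=0$ and $Y_t=(\theta,X_t)+\xi_t$, with $\xi_t$ bivariate standard normal. Let $\hat\theta_n$ be the sample mean of the first coordinate. Each period the state is redrawn uniformly with probability $\pi(\theta)$ and otherwise stays where it is, with

$$\pi(0)=1,\qquad\pi(\theta)=\min\{(nm_n)^{-1}:1\le n\le1+\theta^{-4}\}\quad(\theta\ne0)$$

Every kernel is uniformly ergodic, the stationary density does not depend on $\theta$, and $p$ is Gaussian. Hence the assumptions of LS hold.

With probability tending to one, $0<|\hat\theta_n|\le n^{-1/4}$. On that event, the simulated state moves during the first $m_n$ periods with probability at most $1/n$. The estimator therefore converges to $p(\cdot\,|\,x,0)$, which differs from $f$.

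### 3.2. Outline of the argument

The estimation error $h$ is of order $n^{-1/2}$. When $m=O(n)$, one likelihood ratio compares the whole simulated path with a true path. For longer runs we make the comparison cycle by cycle. Roughly, a cycle is *clean* if its running likelihood ratio never exceeds 2. Clean cycles produce the linear response $Dh$ for every $m$ (lemma 6.4), so the problem is to control the remaining, *dirty*, periods.

Under assumption 2.4, the stationary fraction of dirty periods has a first order expansion in $h$. This fraction is nonnegative and vanishes at $h=0$, so the linear term is zero. The fraction is then $o(|h|)$, which leads to theorem 2.1.

Without assumption 2.4, the run should end before a cycle fails to be clean. Informally, the longest cycle has length $\ell$ of order at most $m^{1/a}$, or $\log m$ when $a=\infty$. A stretch of $\ell$ periods has a large likelihood ratio with probability $o((\ell/n)^{r/2})$, and the run contains $m/\ell$ such stretches. Solving $(m/\ell)(\ell/n)^{r/2}=1$ gives the order in (10).

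## 4. Applications

### 4.1. Gaussian transitions

Let $X_{t+1}=b(X_t,\theta)+\varsigma(X_t,\theta)\eta_{t+1}$, where $\eta_t$ is a standard normal vector and $\varsigma>0$ is scalar. Suppose that $b$ and $\varsigma$ are continuously differentiable in $\theta$.

Condition (7) says that the $r$-th root of the transition density is differentiable in $L_r(\phi(dx)dx')$. For fixed $x$, this root is continuously differentiable in $L_r(dx')$. The norm of its derivative is at most a constant times $(|\partial_\theta b|+|\partial_\theta\varsigma|)/\varsigma$. By dominated convergence, (7) holds if the supremum of this ratio near $\theta_0$ lies in $L_r(\phi)$. The same argument verifies assumption 2.2(2) for a scalar Gaussian $p$, with $\varsigma^{3/2}$ as denominator and $L_1(\phi)$ in place of $L_r(\phi)$.

### 4.2. The models of LS

LS consider a dynamic factor model, an AR(1) model, a threshold autoregression, a regime switching model and a stochastic volatility in mean model. Take $\theta_0$ in the interior of the stationary parameter region. Assumption 2.2 follows from section 4.1, with (7) immediate for a finite chain with positive transition probabilities. In each model the state is $V$-uniformly ergodic and has an explicit stationary density that is smooth in $\theta$.

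In the first four models $\|g_h(x)\|$ is bounded. In the fifth, $\|g_h(x)\|^2$ is proportional to $e^{-x/2}$ and we take $V$ proportional to $e^{|x|}$. The integral $\int\|g_h\|d\phi_h$ is then a lognormal mean, which is smooth in $h$. Theorem 2.1 therefore applies to all five models.

### 4.3. A quadratic autoregression

Let $X_t=Y_{t-1}$ and

$$Y_t=\theta_1Y_{t-1}+\theta_2Y_{t-1}^2+\xi_t,\qquad\xi_t\sim N(0,1)$$

Suppose that the true values satisfy $|\theta_1|<1$ and $\theta_2=0$. Least squares is asymptotically normal, so the estimate of $\theta_2$ is nonzero with probability tending to one.

When $\theta_2\ne0$ there is no stationary distribution. Indeed, for large $b$, the conditions $|Y_0|\ge b$ and $|\xi_t|\le2^{t-1}b$ for all $t\ge1$ imply $|Y_t|\ge2^tb$ for all $t$. Under a stationary distribution this event would have positive probability, which is impossible.

Thus $f(\cdot,\hat\theta_n)$ is typically undefined, and the theorem of LS does not apply. Theorem 2.2 applies with $a=\infty$ and every $r$. The joint CLT holds for every $m_n\to\infty$ that is bounded by a power of $n$.

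## 5. Robustness

The limit on $m$ in theorem 2.2 concerns a single run. Suppose instead that we compute PCMC estimates $\hat f^{(1)},\dots,\hat f^{(B_n)}$ from independent runs of length $n$, all using $\hat\theta_n$ and the same starting point. Let $\tilde f_n$ be a measurable minimizer of $z\mapsto\sum_j\|\hat f^{(j)}-z\|$. This geometric median lies in the convex hull of the estimates, so it is a density. It is a standard way to combine independent estimates (Minsker, 2015).

**Theorem 5.1.** *If assumptions 2.1–2.3 hold (with $r=2$ sufficient) and $B_n\to\infty$ at any rate, then $\sqrt n(\tilde f_n-f)\xrightarrow{d}N(0,C)$.*

A second concern is that (7) can fail when the support of the kernel moves with $\theta$, as in a GARCH variance recursion. The next result does not use assumption 2.2. It shows that failures like the one in section 3.1 are confined to a null set of parameters, in the spirit of Bahadur's (1964) treatment of superefficiency.

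**Theorem 5.2.** *Fix the starting point. Suppose that $\sqrt m\{\hat f_m(\cdot,\theta)-f(\cdot,\theta)\}\xrightarrow{d}N(0,\Omega_\theta)$ for each $\theta\in\Theta$. Then the following is true for Lebesgue almost every $\theta_0$. If $\theta\mapsto f(\cdot,\theta)$ has an $L_2$ derivative $D$ at $\theta_0$, and $\sqrt n(\hat\theta_n-\theta_0)$ converges in total variation to a nonsingular $N(0,\Sigma)$, then the joint CLT holds for every $m_n\to\infty$, with $C=D\Sigma D^*$ and $\Omega=\Omega_{\theta_0}$.*

The two conditions on the model are the facts on which the proof in LS rests (see their lemmas 6.1 and 6.3). The condition on $\hat\theta_n$ is stronger than theirs.

## 6. Proofs

The letter $c$ denotes constants that do not depend on $h$, $m$ or $\ell$. *Block* $j$ is $(X_{(j-1)k},\dots,X_{jk},I_j)$, and $\mathcal F_j$ is generated by $X_0$ and the first $j$ blocks. A time $jk$ with $I_j=1$ is a *renewal*. The renewals are $t_1<t_2<\cdots$. We put $\zeta_i:=X_{t_i}$ and let $\omega_i$ be the cycle from $t_i$ to $t_{i+1}$. The norm $\|\cdot\|_r$ is the $L_r$ norm, taken under $\mathbb P_\phi$ for block variables and under $\mathbb P_\nu$ for cycle variables.

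We use the following standard facts about an ergodic $Q$ (Nummelin, 1984; Meyn and Tweedie, 2009, chapters 10 and 17).

- All $t_i$ are finite almost surely.
- $\zeta_i$ has law $\nu$, and is independent of $t_i$ and the history up to time $t_i-k$.
- The cycles $\omega_i$ are stationary and one-dependent, with law $\mathbb P_\nu$.
- $\mu:=\mathbb E_\nu\tau=k/(\epsilon\phi(K))$, and every nonnegative function $\psi$ of a block satisfies

$$\mathbb E_\nu\sum_{j\le T}\psi_j=\frac\mu k\,\mathbb E_\phi\psi_1 \tag{11}$$

In particular, $\mathbb E_\nu S(u)=\mu\int u\,d\phi$ for integrable $u$.

**Lemma 6.1.** *If $Q$ is $V$-uniformly ergodic and $\|g\|^2\le V$, then assumptions 2.1 and 2.4(1) hold with $a=\infty$.*

*Proof.* The hypothesis gives $1\le V<\infty$, $b:=\int Vd\phi<\infty$, and $\sup_{|u|\le V}|Q^tu-\int u\,d\phi|\le c\beta^tV$ for some $\beta<1$. Take a version of (6) with lag $k_0$ and set $K_0$. By restricting $\nu$ to a sublevel set of $V$, we may assume $\int Vd\nu<\infty$.

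Let $K:=\{V\le4b\}$. For large $k$, we have $Q^kV\le V/4+b$, and $Q^{k-k_0}(x,K_0)\ge\phi(K_0)/2$ on $K$. Hence (6) holds for $k$, $K$, $\nu$ and some $\epsilon$. With $V':=V+b/\epsilon$,

$$Q^kV'-\epsilon1_K\int V'd\nu\le V/2+b/\epsilon\le\beta'V'$$

for some $\beta'<1$. Thus $\mathbb E_\nu[V'(X_{jk});T>j]$ decays geometrically in $j$. Since $QV\le cV$, so does $\mathbb E_\nu[V(X_t);\tau\ge t]$ in $t$. This gives the exponential moment of $\tau$. Minkowski's inequality gives $\|S(V^{1/2})\|_2<\infty$, and the other claims follow. □

Assumptions 2.1 and 2.2 are in force in the remaining lemmas.

We first attach coins to the $Q_h$ chain. Choose a jointly measurable version of $L_h$ that equals $\infty$ on a $Q(x,\cdot)$-null set carrying the singular part. Call a transition *tame* if $L_h\le2$, and put $L^\flat:=L_h1\{L_h\le2\}$. For the first block, define

$$\Pi:=\prod_{t=1}^kL^\flat(X_{t-1},X_t),\qquad\bar\Pi(X_0,X_k):=\mathbb E[\Pi\,|\,X_0,X_k],\qquad\bar s:=\sum_{t=1}^ks(X_{t-1},X_t)$$

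The conditional expectation is taken under $Q$, from every starting point. Later blocks are treated in the same way.

In the $Q_h$ chain, let a block's coin succeed with probability $\rho/(\bar\Pi\vee\frac12)$ if all its transitions are tame, and with probability zero otherwise. Write $\mathbb P^h$ for the resulting law. The coins do not alter the law of the states, and $\mathbb P^0=\mathbb P$. For every $x$,

$$\mathbb P^h_x(I_1=1,X_k\in dx')=\min\{1,2\bar\Pi(x,x')\}\,\epsilon1_K(x)\,\nu(dx') \tag{12}$$

On blocks whose transitions are all tame, $\mathbb P_x^h$ has density

$$\mathcal L:=\Pi\Big\{1+\Big(\frac1{\bar\Pi\vee\frac12}-1\Big)\frac{I_1-\rho}{1-\rho}\Big\}\le2^{k+1}$$

with respect to $\mathbb P_x$. Finally, put

$$\sigma:=\bar s-\frac{I_1-\rho}{1-\rho}\,\mathbb E[\bar s\,|\,X_0,X_k],\qquad\mathcal M:=\sum_{j\le T}\sigma_j$$

**Lemma 6.2.** *As $h\to0$,*

$$\|L^\flat-1-h^\top s\|_r=o(|h|),\qquad1-\mathbb E_\phi L^\flat=o(|h|^r) \tag{13}$$

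$$\|\mathcal L-1-h^\top\sigma\|_r=o(|h|),\qquad1-\mathbb E_\phi\mathcal L=o(|h|^r) \tag{14}$$

*and $\|\bar\Pi-1\|_r=O(|h|)$. Moreover $\mathbb E_\phi[s\,|\,X_0]=0$, $\|\mathcal M\|_2<\infty$, and*

$$\mathbb E_\nu[\mathcal M\,|\,X_0,X_\tau]=0 \tag{15}$$

*Proof.* We use the following consequence of dominated convergence.

$(*)$ If $\|U_h-h^\top u\|_r=o(|h|)$ with $u\in L_r$, and $V_h$ is uniformly bounded and tends to zero in probability, then $\|U_hV_h\|_r=o(|h|)$.

Let $U:=L_h^{1/r}-1$. Considering the cases $L_h\le2$ and $2<L_h<\infty$ gives

$$|L^\flat-1-rU|\le c|U|(|U|\wedge1),\qquad L_h1\{L_h>2\}\le c\{|U|(|U|\wedge1)\}^r$$

Also $1-\mathbb E_\phi L^\flat=\mathbb E_\phi[L_h;L_h>2]+\int Q_h^\perp(x,\mathbb X)\phi(dx)$. Thus (13) follows from (7) and $(*)$. Since $\mathbb E[L^\flat|X_0]\le1$, the two parts of (13) force $\mathbb E[s|X_0]=0$.

Consider uniformly bounded families with an expansion $1+h^\top u+o(|h|)$ in $L_r$. By $(*)$, a product of two such families has such an expansion, and the derivatives add. Conditional expectation also preserves the expansion. So does the map $z\mapsto1/(z\vee\frac12)$, with a change of sign, because

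$$|1/(z\vee\tfrac12)-1+(z-1)|\le2(z-1)^2\qquad(z\ge0)$$

Since $|I_1-\rho|\le1-\rho$, these rules give the bound on $\bar\Pi$ and the first part of (14). Telescoping the product $\Pi$ gives the second part:

$$1-\mathbb E_\phi\mathcal L=1-\mathbb E_\phi\Pi\le2^k(1-\mathbb E_\phi L^\flat)$$

Direct calculation gives $\mathbb E[\sigma|X_0]=0$ and $\mathbb E[\sigma I_1|X_0,X_k]=0$. By the first identity and (11), $\mathcal M$ is the limit of an $L_2$ bounded martingale. For bounded $u$, on the event $\{T\ge j\}$,

$$\mathbb E[u(X_\tau)\,|\,\mathcal F_j]=\int u\,d\nu+I_j\Big(u(X_{jk})-\int u\,d\nu\Big)$$

The two identities therefore give $\mathbb E_\nu[1\{T\ge j\}\sigma_ju(X_\tau)|X_0]=0$. Summing over $j$ proves (15). □

Let $\Lambda_j:=\mathcal L_1\cdots\mathcal L_j$, with $\Lambda_0=1$, and let $\kappa:=\inf\{j:\Lambda_j>2\}$. A cycle is *clean* if it is finite, all its transitions are tame, and $T<\kappa$, the product being restarted at the beginning of the cycle. On clean cycles, $\mathbb P^h_x$ has density

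$$w:=\Lambda_T1\{T<\kappa\}\le2$$

with respect to $\mathbb P_x$. Thus $q(h):=1-\mathbb E_\nu w$ is the probability that a cycle started from $\nu$ is not clean.

**Lemma 6.3.** *As $h\to0$, $\|w-1-h^\top\mathcal M\|_2=o(|h|)$ and $q(h)=o(|h|^2)$. If also $\ell\to\infty$, then*

$$q(h)\le c\,\mathbb P_\nu(T>\ell)+o(\ell^{r/2-1}|h|^r) \tag{16}$$

*Proof.* Put $d_j:=1-\mathbb E[\mathcal L_j|\mathcal F_{j-1}]\in[0,1]$ and $\Delta_j:=\mathcal L_j-1+d_j$. Since $d_1^r\le d_1$, (14) gives $\|\Delta_1-h^\top\sigma_1\|_r=o(|h|)$. Work under $\mathbb P_\nu$ and define

$$N_\ell:=\sum_{j\le T\wedge\kappa\wedge\ell}\Lambda_{j-1}\Delta_j,\qquad N:=N_\infty,\qquad J:=\sum_{j\le T\wedge\kappa}\Lambda_{j-1}d_j$$

Then $N_\ell$ is a martingale and $\Lambda_{T\wedge\kappa}=1+N-J$. By (11), $\mathbb EJ=o(|h|^r)$. Orthogonality of martingale differences gives

$$\mathbb E(N-h^\top\mathcal M)^2\le8\,\mathbb E\sum_{j\le T}(\Delta_j-h^\top\sigma_j)^2+2|h|^2\,\mathbb E\sum_{j\le T}\big(\Lambda_{j-1}1\{j\le\kappa\}-1\big)^2|\sigma_j|^2$$

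The first term is $o(|h|^2)$ by (11). In the second, the factor multiplying $|\sigma_j|^2$ is at most 1. It tends to zero in probability on $\{j\le T\}$, because $\mathbb E\sum_{j\le T}|\mathcal L_j-1|\to0$. So the second term is also $o(|h|^2)$. It follows that $\mathbb E[N^2;|N|>1]=o(|h|^2)$.

The event $\kappa\le T$ implies $N>1$, so it has probability $o(|h|^2)$. Since $0\le J\le1+|N|$, we have $J^2\le2J+4N^21\{|N|>1\}$, and hence $\|J\|_2=o(|h|)$. The first two claims now follow from

$$w=1+N-J-\Lambda_\kappa1\{\kappa\le T\},\qquad\Lambda_\kappa\le2^{k+2}$$

This identity also gives $q(h)\le o(|h|^r)+c\,\mathbb P(\kappa\le T)$.

For $r=2$, (16) is already proved. For $r>2$, use $\mathbb P(\kappa\le T)\le\mathbb P(T>\ell)+\mathbb E|N_\ell|^r$. By the inequalities of Burkholder and Hölder, and then (11),

$$\begin{aligned}\mathbb E|N_\ell|^r&\le c\,\mathbb E\Big[(T\wedge\ell)^{r/2-1}\sum_{j\le T}|\Delta_j|^r\Big]\\&\le c\,\ell^{r/2-1}|h|^r\Big\{o(1)+\mathbb E\Big[(1\wedge T/\ell)^{r/2-1}\sum_{j\le T}|\sigma_j|^r\Big]\Big\}\end{aligned}$$

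The last expectation tends to zero by dominated convergence. □

Now run the $Q_h$ chain from an arbitrary initial distribution. It may have only finitely many renewals. Let $R\le m$ be the number of renewals up to time $m$. Let $\mathcal G_i$ be the history up to $t_i$, and let $\chi_i$ indicate that $\omega_i$ is clean. A time is *clean* if it lies in $(t_i,t_{i+1}]$ for a clean cycle $\omega_i$. Otherwise it is *dirty*.

By (12), the probability that $t$ is a renewal and $X_t\in dx$ is at most $\nu(dx)$. Hence

$$\mathbb E^h\sum_{i\le R}u(\zeta_i)\le m\int u\,d\nu\qquad(u\ge0) \tag{17}$$

For a function $A$ of a cycle, the strong Markov property gives $\mathbb E^h[\chi_iA(\omega_i)|\mathcal G_i]=\mathbb E_{\zeta_i}[wA]$ on $\{t_i<\infty\}$. Therefore, for $A\ge0$,

$$\mathbb E^h\sum_{i\le R}(1-\chi_i)\le mq(h),\qquad\mathbb E^h\sum_{i\le R}\chi_iA(\omega_i)\le2m\,\mathbb E_\nu A \tag{18}$$

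Summing over the possible starting times of the cycle in progress at time $m$ gives

$$\mathbb E^h[\chi_RA(\omega_R);R\ge1]\le\sum_{t=1}^m\mathbb E_\nu[wA;\tau>m-t]\le2\,\mathbb E_\nu[(\tau\wedge m)A] \tag{19}$$

**Lemma 6.4.** *Let $u_h$ map $\mathbb X$ into a separable Hilbert space. Suppose that $u_0$ and $\dot u$ are $\phi$-integrable, that $\int\|u_h-u_0-\dot uh\|d\phi=o(|h|)$, and that $\|S(u_0)\|_2<\infty$. Put*

$$\Gamma:=\int\dot u\,d\phi+\mu^{-1}\mathbb E_\nu[S(u_0)\mathcal M^\top]$$

*Let $h\to0$ and $m\to\infty$ in any manner. Then, under $\mathbb P^h$ and uniformly over initial distributions,*

$$\sum_{t\le m,\ t\text{ clean}}u_h(X_t)=R\mu\Big\{\int u_0\,d\phi+\Gamma h\Big\}+O_P(\sqrt m)+o_P(m|h|) \tag{20}$$

*If $\mathbb E_\nu[\tau S(\|u_0\|)]<\infty$, the error has expected norm $O(\sqrt m)+o(m|h|)$.*

*Proof.* We first show that, for any fixed function $A$ of a cycle with $\|A\|_2<\infty$,

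$$\mathbb E^h\Big\|\sum_{i\le R}\chi_iA(\omega_i)-R\,\mathbb E_\nu[wA]\Big\|=O(\sqrt m)+o(m|h|) \tag{21}$$

Let $\gamma(x):=\mathbb E_x[wA]-\mathbb E_\nu[wA]$. This function has $\nu$-mean zero and $L_2(\nu)$ norm at most $2\|A\|_2$. For $i\le R$, set

$$U_i:=\chi_i\{A(\omega_i)+\gamma(\zeta_{i+1})\}-\gamma(\zeta_i)-\mathbb E_\nu[wA]$$

Under $\mathbb P_x$ the state $X_\tau$ has law $\nu$. Combining this with (15),

$$\mathbb E^h[U_i|\mathcal G_i]=\mathbb E_{\zeta_i}[w\gamma(X_\tau)]=\mathbb E_{\zeta_i}[(w-1-h^\top\mathcal M)\gamma(X_\tau)]$$

By (17), the Cauchy–Schwarz inequality and lemma 6.3, the sum of these conditional means has expected norm $o(m|h|)$.

The event $\{i\le R\}$ lies in $\mathcal G_i$, and $U_i$ is $\mathcal G_{i+1}$-measurable. So $\sum_{i\le R}(U_i-\mathbb E^h[U_i|\mathcal G_i])$ is a sum of martingale differences. By (18), its second moment is at most

$$\mathbb E^h\sum_{i\le R}\chi_i\|A(\omega_i)+\gamma(\zeta_{i+1})\|^2=O(m)$$

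When $R\ge1$, the sum $\sum_{i\le R}U_i$ differs from the expression inside the norm in (21) by

$$\chi_R\gamma(\zeta_{R+1})-\gamma(\zeta_1)-\sum_{i<R}(1-\chi_i)\gamma(\zeta_{i+1})$$

By (17) and (18), the expected number of nonzero terms here is at most $2+mq(h)$, and the expected sum of their squared norms is $O(m)$. The Cauchy–Schwarz inequality bounds the expected norm of the whole by $c\sqrt{m(2+mq(h))}$. Since $q(h)=o(|h|^2)$, (21) follows.

Next, (11) gives $S(u_h)=S(u_0)+S(\dot u)h+o(|h|)$ in $L_1(\mathbb P_\nu)$. We treat the three terms in turn.

- For $A=S(u_0)$, use (21) and the expansion $\mathbb E_\nu[wA]=\mathbb E_\nu A+\mathbb E_\nu[A\mathcal M^\top]h+o(|h|)$ from lemma 6.3.
- For $A=S(\dot u)$, apply (21) to a bounded truncation and (18) to the rest. This gives $\mathbb E^h\|\sum_{i\le R}\chi_iA(\omega_i)-R\,\mathbb E_\nu A\|=o(m)$.
- The remainder contributes $o(m|h|)$ in mean, by (18).

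This proves (20), in mean, for the sum over all clean cycles begun by time $m$.

It remains to remove the part of the last cycle that lies beyond $m$. Its norm is at most $\chi_R$ times the value of $S(\|u_0\|)+S(\|u_h-u_0\|)$ on $\omega_R$. The second term has mean $o(m|h|)$ by (19), because $\mathbb E_\nu[(\tau\wedge m)S(\|\dot u\|)]=o(m)$. The first exceeds a level $b$ with probability at most $2\mathbb E_\nu[\tau;S(\|u_0\|)>b]$, so it is $O_P(1)$. Under the extra moment condition, (19) shows that its mean is $O(1)$. □

**Lemma 6.5.** *The limit (8) holds, and*

$$D=\int\dot g\,d\phi+\mu^{-1}\mathbb E_\nu[S(g-f)\mathcal M^\top] \tag{22}$$

*Proof.* Let $\psi$ be the block variable $(\sum_{t=1}^k(g(X_t)-f),\bar s,\sigma)$, and let $A_i$ be its sum over $\omega_i$. The $A_i$ are stationary, one-dependent, centered and square integrable. For the last two components, this uses the martingale property and (11).

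The blocks before $t_1$ contribute $O_P(1)$ to $\sum_{j\le m/k}\psi_j$. By (19) with $h=0$, so does the cycle in progress at time $m$. Since $R/m\to1/\mu$, Kolmogorov's maximal inequality, applied separately to odd and even $i$, gives

$$m^{-1/2}\sum_{j\le m/k}\psi_j=m^{-1/2}\sum_{i\le m/\mu}A_i+o_P(1)$$

Finite dimensional projections of the right side obey the CLT for one-dependent sequences. The second moment of the complementary projection is at most three times that for $A_1$, so it can be made uniformly small. Hence there is a centered Gaussian limit $(Z,\Xi,\Xi')$, with covariance

$$\mu^{-1}\mathbb E(A_1\otimes A_1+A_1\otimes A_2+A_2\otimes A_1)$$

The fewer than $k$ periods left over are negligible, so (8) holds.

By (15), the cross terms do not contribute to $\mathbb E[Z\Xi'^\top]$, which therefore equals $\mu^{-1}\mathbb E_\nu[S(g-f)\mathcal M^\top]$. Given the whole path of states, the variables $\bar s_j-\sigma_j$ are independent and centered. Their normalized sum is bounded in $L_2$. Passing to the limit gives $\mathbb E[\Psi(Z)(\Xi-\Xi')]=0$ for all bounded continuous $\Psi$. Thus $\mathbb E[Z\Xi^\top]=\mathbb E[Z\Xi'^\top]$, which proves (22). □

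From now on, write $\hat f_m(h):=m^{-1}\sum_{t\le m}g_h(X_t)$.

**Lemma 6.6.** *If $m\to\infty$ and $\sqrt m\,h\to u$, then $\sqrt m\{\hat f_m(h)-f\}\xrightarrow{d}Z+Du$ under $\mathbb P^h_\phi$.*

*Proof.* This is the argument of Le Cam's third lemma. Let $e_t:=L^\flat(X_{t-1},X_t)-1$ and $s_t:=s(X_{t-1},X_t)$, and put $W:=\prod_{t\le m}(1+e_t)$. Up to time $m$, the law of the $Q_h$ path is $W\cdot\mathbb P_\phi$ plus a measure of mass $1-\mathbb E_\phi W$.

Work under $\mathbb P_\phi$. By (13), $\sum_t(e_t-h^\top s_t)^2\to0$ in mean. The same is true of $\sum_t(e_t-h^\top s_t)$: its martingale part has variance $o(m|h|^2)$, and its compensator has $L_1$ norm $o(m|h|^2)$. By the ergodic theorem, $\max_t|e_t|\to0$ and $\sum_te_t^2\to\mathbb E(u^\top s_1)^2=\mathbb E(u^\top\Xi)^2$ in probability. Hence

$$\log W=h^\top\sum_{t\le m}s_t-\tfrac12\mathbb E(u^\top\Xi)^2+o_P(1)$$

Using (8), assumption 2.2(2) and the ergodic theorem for $\dot g$, we obtain

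$$\big(\sqrt m\{\hat f_m(h)-f\},\,W\big)\xrightarrow{d}\Big(Z+\Big(\int\dot g\,d\phi\Big)u,\ W_\infty\Big),\qquad W_\infty:=e^{u^\top\Xi-\mathbb E(u^\top\Xi)^2/2}$$

Since $\mathbb E_\phi W\le1=\mathbb EW_\infty$, the variables $W$ are uniformly integrable and $\mathbb E_\phi W\to1$. The limit under $\mathbb P^h_\phi$ is therefore obtained by reweighting with $W_\infty$. This shifts the Gaussian $Z$ by $\mathbb E[Z\Xi^\top]u$. □

**Lemma 6.7.** *Let $h_n\to0$, $m_n\to\infty$ and $b_n=o(m_n)$. Suppose that $b_n\{\hat f_{m_n}(h_n)-f\}$ converges in distribution when the $Q_{h_n}$ chains have initial distributions tending to $\phi$ in total variation. Then it has the same limit from any fixed $x$.*

*Proof.* Fix $j$. By assumption 2.2(1) and dominated convergence, the law of $(X_0,\dots,X_j)$ converges in total variation to its law under $\mathbb P_\phi$ or $\mathbb P_x$, according to the start. Since $g_h\to g$ pointwise, the first $j$ summands contribute $O_P(b_n/m_n)$ in both cases. The two laws of the remaining sum differ in total variation by at most the distance from $Q^j(x,\cdot)$ to $\phi$, plus $o(1)$. Now let $j\to\infty$. □

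*Reduction common to theorems 2.1 and 2.2(1).* The simulated shocks are independent of $\hat\theta_n$. By Skorokhod's representation and dominated convergence, it suffices to take deterministic $h=h_n$ with $\sqrt n\,h_n\to v$, and to prove

$$\sqrt{\frac{nm}{n+m}}\,\{\hat f_m(h)-f\}\xrightarrow{d}\sqrt{1-\lambda}\,Dv+\sqrt\lambda\,Z \tag{23}$$

By lemma 6.7, we may use any initial distributions that tend to $\phi$ in total variation.

If $\lambda>0$, then (23) is lemma 6.6 with $u=\sqrt{(1-\lambda)/\lambda}\,v$.

If $\lambda=0$, put $u_h:=g_h-f-Dh$. We need $\sum_{t\le m}u_h(X_t)=o_P(m/\sqrt n)$. For this $u_h$, the term in braces in (20) is zero by (22). As $m/n\to\infty$, the clean times satisfy the required bound. It remains to prove that

$$\sum_{t\le m,\ t\text{ dirty}}\|u_h(X_t)\|=o_P(m/\sqrt n) \tag{24}$$

*Proof of theorem 2.1.* We first shrink $K$. By assumption 2.4(2) and Egorov's theorem, there are a set $K'\subset K$ with $\phi(K')>0$ and a bounded function $\beta$ such that

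$$\phi_h(x)/\phi_0(x)=1+h^\top\beta(x)+o(|h|)\quad\text{uniformly on }K' \tag{25}$$

Continuity in $h$ makes the suprema used here measurable.

Replacing $K$ by $K'$ amounts to ignoring the successes of blocks that start outside $K'$. A new cycle is a concatenation of old ones. The event that it includes the $i$-th old cycle is independent of that cycle, and has probability $(1-\phi(K')/\phi(K))^{i-1}$. By Minkowski's inequality, assumption 2.4(1) is preserved, and hence so is assumption 2.1. Since $D$ and $\Omega$ do not depend on $K$, we may take $K=K'$.

Start the $Q_h$ chain from $\phi_h$, which tends to $\phi$ by Scheffé's lemma. For small $h$, (12), (25) and lemma 6.2 give

$$0\le\epsilon\phi_h(K)-\mathbb P^h_{\phi_h}(I_1=1)\le\mathbb P_\phi(\bar\Pi<1/2)=O(|h|^2)$$

By stationarity, $\mathbb E^hR=\lfloor m/k\rfloor\,\mathbb P^h_{\phi_h}(I_1=1)$. Thus there is a fixed vector $\beta_0$ with

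$$\mu\,\mathbb E^hR=m\{1+\beta_0^\top h+o(|h|)\}+O(1) \tag{26}$$

Let $v_h$ be the constant function 1. Under the second alternative in assumption 2.4(3), we also allow $v_h=\|g_h\|$. This function is differentiable in $L_1(\phi)$ by assumption 2.2(2) and dominated convergence, because the norm is Lipschitz and is differentiable at each $g(x)\ne0$.

In either case $\int v_hd\phi_h$ is differentiable at zero. By assumption 2.4(1), lemma 6.4 applies to $v_h$ in mean. Subtract the expected sum over clean times from the expected total $m\int v_hd\phi_h$, and use (26). The terms $m\int v_0d\phi$ cancel, leaving

$$0\le\frac1m\,\mathbb E^h\sum_{t\le m,\ t\text{ dirty}}v_h(X_t)=b^\top h+O(m^{-1/2})+o(|h|) \tag{27}$$

for a fixed vector $b$. This holds however $h\to0$ and $m\to\infty$. Taking $h=-\delta b$ and $m=\lceil\delta^{-4}\rceil$, with $\delta\downarrow0$, forces $b=0$.

Under the first alternative in assumption 2.4(3), $\|u_h\|\le c$. Under the second, we use $\|u_h\|\le c+\|g_h\|$. In both cases, (27) shows that the sum in (24) has mean $O(\sqrt m)+o(m|h|)$. This proves (24), and with it the joint CLT.

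Combining this bound with lemma 6.4 gives

$$\mathbb E^h_{\phi_h}\|\hat f_m(h)-f-Dh\|=O(m^{-1/2})+o(|h|)$$

Under $\mathbb P^h_{\phi_h}$, the mean of $\hat f_m(h)$ is $f(\cdot,\theta_0+h)$. Taking $m=\lceil|h|^{-4}\rceil$ shows that $D$ is the derivative at $\theta_0$. □

*Proof of theorem 2.2(1).* If $a<\infty$, take $\ell_n=\lceil(m_n^*)^{1/a}\rceil$. If $a=\infty$, take $\ell_n=\lceil b\log n\rceil$ with $b$ large. In both cases

$$m_n^*\,\mathbb P_\nu(T>\ell_n)\to0,\qquad m_n^*\ell_n^{r/2-1}=O(n^{r/2})$$

Hence $m_nq(h_n)\to0$ by (16). Start the chain from $\phi$. By (18), with probability tending to one, the only dirty times up to $m$ are those up to $t_1$.

By (14), the law of any fixed number of blocks converges in total variation to its law under $\mathbb P_\phi$. So $t_1=O_P(1)$, and the sum in (24) is $O_P(1)$. This proves (24). □

*Proof of theorem 2.2(2).* We build a chain with rarely visited branches. Each branch tests whether $\theta$ differs from $\theta_0=0$, and traps the chain if it appears to.

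*Construction.* Choose $n_1<n_2<\cdots$ with $n_{i+1}\ge49n_i$ and $m_{n_i}\ge4^im^*_{n_i}$. Let $\ell_i=4^{J_i}$ be the least power of 4 that is at least $(m^*_{n_i})^{1/a}$, or at least $\log n_i$ when $a=\infty$. Take $n_1$ so large that every $J_i\ge8$. Put $\alpha_i:=2^{-i}/m^*_{n_i}$. By (10),

$$\alpha_i\ell_i^{1-r/2}\le2^{-i}n_i^{-r/2} \tag{28}$$

If $a<\infty$, then $\sum_i\alpha_i\ell_i^a<\infty$. If $a=\infty$, then $\sum_i\alpha_ie^{\ell_i/4}<\infty$, since $m_n^*\ge n$.

Let $\beta\colon\mathbb R\to[0,1]$ be smooth, equal to 1 on $[1,2]$ and zero outside $(1/2,3)$. The functions $\beta_i(\theta):=\beta(\sqrt{n_i}\,\theta)$ have disjoint supports. For $\theta\in\mathbb R$, the chain moves as follows.

1. From a hub state $o$, it enters branch $i$ with probability $\alpha_i$. Otherwise it stays at $o$.
2. Branch $i$ has stages $j=1,\dots,J_i$. In stage $j$ the chain draws $N_{ij}:=2^{-j}\ell_i$ independent signs, one per period. Their mean is $\beta_i(\theta)\delta_{ij}$, where $\delta_{ij}:=\sqrt{8j/N_{ij}}\le1/2$. The state records $i$ and the signs drawn during the visit.
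3. A stage is passed if its signs average at least $\delta_{ij}/2$. After a failed stage, the chain returns to $o$.
4. After passing all stages, the chain moves to one of two traps, $(i,+)$ and $(i,-)$, with equal probability.
5. It stays in a trap with probability $\beta_i(\theta)(1-m_{n_i}^{-2})$, and otherwise returns to $o$.

Given the state, $Y_t$ has two independent coordinates. The first is $N(\theta,1)$. Its sample mean is $\hat\theta_n$, so assumption 2.3 holds. The second is uniform on $[0,1]$ at positive traps, on $[-1,0]$ at negative traps, and on $[-1,1]$ elsewhere.

*Recurrence.* For every $\theta$, the hub has a self-loop and a finite mean return time, and it is reached from every state. So every kernel is ergodic.

At $\theta=0$, take $k=1$, $K=\{o\}$, $\epsilon=1/2$ and $\nu=Q(o,\cdot)$. Then $\tau$ is a geometric sum of independent return times to $o$. A return through branch $i$ takes at most $\ell_i+3$ periods, so recurrence has order $a$. By symmetry $g(x)=f$ off the traps, and each excursion spends at most one period in a trap. Hence assumption 2.1 holds.

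*Smoothness.* Each row of the transition matrix is constant for $\theta$ near zero, and the first coordinate of $Y_t$ is Gaussian. This gives parts 1 and 2 of assumption 2.2. We verify (7) with $s=0$.

By Hoeffding's inequality, stage $j$ is passed with probability at most $e^{-j}$ when $\theta=0$. It is failed with probability at most $e^{-j}$ when $\beta_i(\theta)=1$. The stationary mass of a set is at most its expected number of visits per excursion from $o$. Also $|(1\pm\delta)^{1/r}-1|\le\delta$ for $\delta\in[0,1]$. So, when $\beta_i(\theta)>0$, the left side of (7) is at most

$$\alpha_i\Big\{\sum_{j\le J_i}e^{-j(j-1)/2}N_{ij}\delta_{ij}^r+2e^{-J_i(J_i+1)/2}\Big\}$$

The last term accounts for the traps. Since

$$N_{ij}\delta_{ij}^r=(8j)^{r/2}2^{j(r/2-1)}\ell_i^{1-r/2}$$

the whole expression is at most $c\,\alpha_i\ell_i^{1-r/2}$, with $c$ depending only on $r$. By (28), this is at most $c\,2^{-i}(2|\theta|)^r=o(|\theta|^r)$. When all $\beta_i(\theta)$ vanish, the left side of (7) is zero.

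*Inconsistency.* Suppose that $\sqrt{n_i}\,\theta\in[1,2]$. For large $i$, the time to reach $o$ from a fixed starting point is bounded. Each excursion from $o$ reaches a trap of branch $i$ with probability at least $\alpha_i(1-\sum_{j\ge1}e^{-j})\ge0.4\,\alpha_i$. Excursions stopped at those traps have bounded mean length. By Wald's identity, the mean time to reach such a trap is

$$O(1/\alpha_i)=O(2^{-i}m_{n_i})$$

The chain then stays there until time $m_{n_i}$ with probability at least $1-1/m_{n_i}$. Thus, uniformly over these $\theta$, the error $\|\hat f_{m_{n_i}}(\cdot,\theta)-f\|$ converges in probability to $\|g(1,+)-f\|>0$. Finally, $\sqrt{n_i}\,\hat\theta_{n_i}$ is standard normal, so it lies in $[1,2]$ with a fixed positive probability. □

*Proof of theorem 5.1.* As before, take deterministic $h_n$ with $\sqrt n\,h_n\to v$. Put $Z_{nj}:=\sqrt n(\hat f^{(j)}-f)-Dv$. These variables are IID for each $n$, and $Z_{n1}\xrightarrow{d}Z$ by lemmas 6.6 and 6.7.

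Couple them with IID copies $Z_j$ of $Z$ so that $\mathbb E[\|Z_{nj}-Z_j\|\wedge1]\to0$. Empirical laws of IID samples in a separable space converge weakly. So the empirical law of the $Z_{nj}$ converges in probability to the law of $Z$, in the bounded Lipschitz metric.

The point $\sqrt n(\tilde f_n-f)-Dv$ minimizes the convex function

$$\Phi_n(z):=B_n^{-1}\sum_j(\|Z_{nj}-z\|-\|Z_{nj}\|)$$

Fix $\delta>0$. For $\|z\|=\delta$, the summands are uniformly bounded and Lipschitz in $Z_{nj}$. Hence $\Phi_n(z)$ converges in probability, uniformly on this sphere, to $\Phi(z):=\mathbb E(\|Z-z\|-\|Z\|)$. By symmetry of $Z$,

$$\Phi(z)=\tfrac12\mathbb E(\|Z-z\|+\|Z+z\|-2\|Z\|)\ge\mathbb E(\delta-\|Z\|)_+$$

This is positive, because a centered Gaussian charges every ball around zero. Since $\Phi_n(0)=0$ and $\Phi_n$ is convex, every minimizer has norm below $\delta$ with probability tending to one. Thus $\sqrt n(\tilde f_n-f)\to Dv$ in probability, and the result follows. □

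*Proof of theorem 5.2.* Let $P_m(\theta)$ be the law of $\sqrt m\{\hat f_m(\cdot,\theta)-f(\cdot,\theta)\}$. It is Borel in $\theta$, since $f(\cdot,\theta)$ is a limit in probability of jointly measurable functions. Let $d_{BL}$ be the bounded Lipschitz metric. For $P$ in a countable dense set of laws, and positive integers $j$ and $l$, define

$$E_{P,j,l}:=\{\theta:d_{BL}(P_m(\theta),P)\le1/j\text{ for all }m\ge l\}$$

For each $j$, these sets cover $\Theta$. By the Lebesgue density theorem, almost every $\theta_0$ is a density point of every such set that contains it.

Fix such a $\theta_0$, an integer $j$, and a set $E=E_{P,j,l}$ containing $\theta_0$. Within each ball, the Lebesgue measure of $\sqrt n(E^c-\theta_0)$ tends to zero. Its $N(0,\Sigma)$ measure therefore tends to zero. Convergence in total variation gives $\mathbb P(\hat\theta_n\in E)\to1$.

On that event, $d_{BL}(P_{m_n}(\hat\theta_n),N(0,\Omega_{\theta_0}))\le2/j$ once $m_n\ge l$. Since $j$ is arbitrary, the law of $\sqrt m\{\hat f_m(\cdot,\hat\theta_n)-f(\cdot,\hat\theta_n)\}$ given the data converges in probability to $N(0,\Omega_{\theta_0})$.

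This term is therefore asymptotically independent of $\sqrt n\{f(\cdot,\hat\theta_n)-f\}$, which converges to $N(0,C)$ by the delta method. Adding the two, with weights $\sqrt{n/(n+m)}$ and $\sqrt{m/(n+m)}$ respectively, gives (5). □
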